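# Incremental Averaging in Dynamic Time Warping Spaces Takes Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Practical algorithms for averaging time series under dynamic time warping (DTW) search for a local minimizer of the Fréchet function. The known smoothed bound for the standard method, DTW Barycenter Averaging (DBA), is exponential in the sample size. We show that the incremental variant of DBA, which updates the average after each realignment, has polynomial smoothed complexity in all parameters. It reaches an exact strict local minimizer in expected polynomial time, in every dimension, even if the initial solution and the order of the updates are chosen adversarially after the perturbation. The same holds for batch DBA with an inexpensive safeguard and for incremental $k$-means clustering under DTW. We also prove that the stochastic subgradient mean algorithm converges to a strict local minimizer for almost every sample.

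## 1 Introduction

A mean of a sample $X=(x^{(1)},\dots,x^{(N)})$ of time series is a minimizer of the Fréchet function
$$F(z)=\frac1N\sum_{k=1}^N \operatorname{dtw}^2\big(z,x^{(k)}\big).$$
Computing a mean is NP-hard [7], so applications rely on local methods. The best known is DBA [14], which realigns the whole sample and then averages. Schultz and Jain [15] derived conditions for local optimality and proved that DBA meets the necessary ones after finitely many iterations. They also proposed the stochastic subgradient (SSG) algorithm, which processes one time series at a time. It performed better on large samples but came with weaker guarantees. They asked how such *asymmetric-incremental* methods behave in general.

Finite termination does not tell us whether a local minimizer can be found efficiently. Brüning, Driemel, Ergür and Röglin [5] showed that DBA can need exponentially many iterations. For $N$ time series of length $n$ in dimension $d\ge2$, perturbed by Gaussian noise of variance $\sigma^2$, they bounded the expected number of iterations by
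$$\tilde O\big(N^2\,n^{8N/d+12}\,d^4\,\sigma^{-2}\big).$$
This is exponential in $N$ and does not cover univariate time series.

This article shows that incremental methods overcome both restrictions. Its contributions are:

1. An expected bound of $\operatorname{poly}(N,n,d)\,\sigma^{-2}$ on the number of updates of incremental DBA, for every $d\ge1$ (Theorem 5.3). It holds simultaneously for all initial solutions and update orders, and it extends to general bounded densities.
2. The same kind of bound for a safeguarded batch version of DBA and for incremental $k$-means under DTW (Section 4.2 and Appendix B).
3. Sufficiency of the necessary conditions of optimality for almost every sample (Theorem 3.1), and almost sure convergence of SSG to these conditions (Theorem 4.2).

The main idea is as follows. An update that makes little progress forces each affected element of the average to lie close to one of polynomially many values determined by the data. In a perturbed sample these values are well separated. During slow progress, each element can therefore only alternate between two states. Such alternation cannot sustain a descent, because each update reinforces the alignment that caused it.

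Section 2 fixes notation and reviews earlier work. Section 3 treats the optimality conditions, Section 4 presents the algorithms, and Section 5 bounds their running time. Section 6 concludes. All proofs are in the appendix.

## 2 Background and Related Work

### 2.1 The DTW Distance

Let $[n]=\{1,\dots,n\}$, and let $|\cdot|$ be the Euclidean norm on $\mathbb R^d$. In the main text, $N,n\ge2$ and all time series have length $n$ and elements in $\mathbb R^d$.

A *warping path* $p$ is a sequence of cells in $[n]\times[n]$ that leads from $(1,1)$ to $(n,n)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. Its cost is
$$C_p(z,x)=\sum_{(i,j)\in p}|z_i-x_j|^2,$$
and $\operatorname{dtw}^2(z,x)$ is the least cost of a warping path. We call the time points $i$ of $z$ *rows*. A *block* is a possibly empty interval of time points of one sample time series. The path $p$ assigns the block $p(i)=\{j:(i,j)\in p\}$ to row $i$.

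The *warping matrix* $W$ of $p$ is the 0/1 matrix of its cells. The *valence matrix* $V$ is the diagonal matrix of the block sizes.

### 2.2 The Fréchet Function and Its Components

A *configuration* $\mathcal C=(p^{(1)},\dots,p^{(N)})$ consists of one warping path per sample time series. Its *component function* is
$$F_{\mathcal C}(z)=\frac1N\sum_k C_{p^{(k)}}\big(z,x^{(k)}\big),$$
so that $F=\min_{\mathcal C}F_{\mathcal C}$. The configuration is *optimal at* $z$ if $F_{\mathcal C}(z)=F(z)$.

Let $v_i(\mathcal C)$ be the number of sample elements assigned to row $i$, so $1\le v_i(\mathcal C)\le Nn$. Let $z_i(\mathcal C)$ be their arithmetic mean, and put $Q(\mathcal C)=N F_{\mathcal C}(z(\mathcal C))$. Then
$$N F_{\mathcal C}(y)=Q(\mathcal C)+\sum_i v_i(\mathcal C)\,|y_i-z_i(\mathcal C)|^2\qquad\text{for all }y. \tag{1}$$
One DBA iteration replaces $\mathcal C$ by a configuration that is optimal at $z(\mathcal C)$.

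### 2.3 Related Work

**Means under DTW.** The exact algorithm of Brill et al. [4] is exponential in $N$. The algorithms of Buchin et al. [6] are polynomial when the length of the mean is constant. The closest work to ours is [5]. Its analysis separates the averages of all pairs of configurations by a union bound, which causes the exponential dependence on $N$.

**Euclidean $k$-means.** Smoothed analysis was introduced by Spielman and Teng [16]. Arthur, Manthey and Röglin [1] proved a polynomial smoothed bound for Lloyd's method. The idea of studying stretches in which every center takes at most two positions comes from [2, 1]. Har-Peled and Sadri [10] bounded the number of steps of single-point $k$-means in terms of the spread of the data. In these settings, points are assigned independently. A warping path couples all rows, and a realignment may exchange many elements while hardly moving the average.

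**Incremental methods.** Algorithm 1 below applies the incremental scheme of Neal and Hinton [13], see also Mairal [12], to the majorize-minimize form of DBA given in [15]. General results on stochastic subgradient methods [9, 8] show that limit points are critical in a generalized sense. For the Fréchet function, such points include ridges that violate the necessary conditions below.

## 3 Conditions of Optimality

Schultz and Jain [15] showed that every local minimizer $z$ of $F$ has a configuration $\mathcal C$ with the following properties:

- **(C1)** $\mathcal C$ is optimal at $z$.
- **(C2)** $z=z(\mathcal C)$.

They also showed that these conditions are sufficient when $\mathcal C$ is the only optimal configuration at $z$. This additional requirement almost never needs to be checked.

**Theorem 3.1.** *The following holds for Lebesgue-almost every sample. If $z$ and $\mathcal C$ satisfy (C1) and (C2), then $\mathcal C$ is the only optimal configuration at $z$, and $z$ is a strict local minimizer of $F$.*

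Jain and Schultz [11] proved that optimal warping paths are unique for almost every pair of time series. We use zero sets of quadratic forms as they do, but here $z$ is itself a function of the sample.

## 4 Mean Algorithms

Our running time bounds apply to every method that uses steps of the following kind.

**Definition 4.1.** A transition from $\mathcal C$ to $\mathcal C'\ne\mathcal C$ is a *safe step* if the following hold for every $k$ whose path changes:

- **(S1)** The new path is optimal between $z(\mathcal C)$ and $x^{(k)}$, and the old path is not.
- **(S2)** $Q(\mathcal C')\le Q(\mathcal C^k)$, where $\mathcal C^k$ arises from $\mathcal C$ by making only the change to the $k$-th path.

We write $T(X)$ for the largest number of consecutive safe steps, taken over all initial configurations.

Safe steps strictly decrease $Q$. A configuration $\mathcal C$ admits no safe step exactly when $z(\mathcal C)$ and $\mathcal C$ satisfy (C1) and (C2).

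### 4.1 Incremental DBA

**Algorithm 1.**

1. Choose any configuration $\mathcal C$ and set $z=z(\mathcal C)$.
2. Perform an *epoch*: visit all $k\in[N]$ in any order, and compute an optimal path $p$ between the current $z$ and $x^{(k)}$. If $p$ is strictly cheaper than the stored path $p^{(k)}$, store $p$ and immediately set $z=z(\mathcal C)$.
3. Repeat step 2 until an epoch makes no change.

Every update is a safe step, since (S2) is trivial when only one path changes. The algorithm therefore stops after at most $T(X)+1$ epochs. An epoch takes $O(Nn^2d)$ arithmetic operations, as does a DBA iteration.

Let $\tilde V,\tilde W$ be the matrices of the discarded path and $V^{(l)},W^{(l)}$ those of the new configuration. The update can be written as
$$z\leftarrow z-\Big(\sum_l V^{(l)}\Big)^{-1}\Big[\big(V^{(k)}z-W^{(k)}x^{(k)}\big)-\big(\tilde Vz-\tilde Wx^{(k)}\big)\Big].$$
Thus Algorithm 1 is the SSG rule (2) below, with a per-coordinate step size and one correction term.

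### 4.2 Safeguarded DBA

**Algorithm 2.**

1. Choose any configuration $\mathcal C$.
2. Compute optimal paths between $z(\mathcal C)$ and all $x^{(k)}$. Let $B$ be the set of indices whose stored path is not optimal. Stop if $B$ is empty.
3. Let $\mathcal C^*$ be the DBA update, which replaces all paths with index in $B$. Among $\mathcal C^*$ and the single replacements $\mathcal C^k$, $k\in B$, move to a configuration with the least value of $Q$. Return to step 2.

Every move is a safe step. The alignments can still be computed in parallel. Using the sums and counts of the rows, the comparison in step 3 costs only $O(Nnd)$ operations. Its purpose is to detect iterations in which the effects of different time series cancel.

### 4.3 The Stochastic Subgradient Algorithm

At time $t$, the SSG algorithm [15] draws $k\in[N]$ uniformly and independently. It computes an optimal path between $z$ and $x^{(k)}$, breaking ties by a fixed rule, and updates
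$$z\leftarrow z-\eta_t\big(V^{(k)}z-W^{(k)}x^{(k)}\big). \tag{2}$$
SSG is not a descent method. In the limit, it nevertheless has the same guarantee as DBA.

**Theorem 4.2.** *Let $0<\eta_t\le1/n$ be deterministic step sizes with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. For every sample and every initial solution, SSG converges almost surely to a time series that satisfies (C1) and (C2). For almost every sample, the limit is a strict local minimizer, and one DBA iteration from any sufficiently late iterate returns it exactly.*

## 5 Running Time

### 5.1 Bounds in Terms of Separation

We index vectors in $\mathbb Z^{Nn}$ by the time points of the sample. For such a vector $a$, let $a\cdot X\in\mathbb R^d$ be the corresponding linear combination of sample elements, and let $w(a)$ be the sum of the entries of $a$.

**Definition 5.1.** A *difference* is a vector $\mathbf 1_J-\mathbf 1_I$, where $I\ne J$ are blocks of the same time series. A *relation* is a nonzero vector of one of the following two forms:

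- a difference $a$ with $w(a)=0$;
- $w(a')\,a-w(a)\,a'$, where $a$ and $a'$ are differences.

Each time series has at most $n^2$ blocks. Hence there are at most $Nn^4$ differences and at most $N^2n^8$ relations.

Let $\rho_1$ be a relation that minimizes $|\rho\cdot X|$, and let $\gamma_1$ be this minimum. Let $\gamma_2$ be the minimum over the relations that are not parallel to $\rho_1$. Let $R$ be the largest norm of a sample element. The difference of any two distinct standard basis vectors is a relation, so $\gamma_1\le\gamma_2\le2R$.

**Theorem 5.2.** *There is an absolute constant $c$ such that every sample with $\gamma_1>0$ satisfies*
$$\text{(a)}\quad T(X)\le 30\,N^3n^5\,\frac{R^2}{\gamma_1^2},\qquad\qquad \text{(b)}\quad T(X)\le (Nn)^c\,\frac{R^2}{\gamma_1\gamma_2}.$$

Part (a) gives a polynomial bound with high probability. For univariate data, however, it only gives a tail of order $t^{-1/2}$, which is too heavy for a polynomial expectation. Part (b) repairs this by showing that a single near-coincidence in the data does much less harm.

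### 5.2 Smoothed Complexity

Let $\phi\ge1$. A random sample is *$\phi$-smooth* if its $Nnd$ scalar entries are independent and each entry $\xi$ has a density bounded by $\phi$ and satisfies $\mathbb E\,e^{|\xi|}\le10$. This includes both usual models of smoothed analysis:

- arbitrary densities on $[-1,1]$ that are bounded by $\phi$;
- arbitrary entries in $[-1,1]$ plus Gaussian noise of variance $\sigma^2\le1$, with $\phi=1/\sigma$.

**Theorem 5.3 (main result).** *There is an absolute constant $c'$ such that every $\phi$-smooth sample, in any dimension $d\ge1$, satisfies*
$$\mathbb E\,T(X)\le\phi^2\,(Nnd)^{c'}.$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$T(X)\le480\,\phi^2\,d\,N^7n^{21}\,\delta^{-2}\ln^2(20Nnd/\delta).$$
*Consequently, Algorithms 1 and 2 use an expected polynomial number of arithmetic operations and almost surely return a strict local minimizer of $F$.*

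The maximum in the definition of $T(X)$ is taken inside the expectation. The initial configuration may therefore depend on the sample in any way. For instance, it may come from a medoid or from a run of SSG.

## 6 Conclusion

On perturbed samples, exact local minimizers of the Fréchet function can be computed in expected polynomial time by simple deterministic methods. It suffices to update the average after each realignment, or to compare each batch update with the single updates it contains. This gives theoretical support to the incremental approach advocated in [15].

The results have limits. Theorem 5.3 makes no claim about DBA without the safeguard, or about the gap between a local and a global minimum. Its exponents are large and have not been optimized. The guarantee for plain SSG is asymptotic.

## Appendix A: Proofs

### A.1 Generic Sufficiency: Proof of Theorem 3.1

Fix a configuration $\mathcal C$ and an index $k$. Write $p=p^{(k)}$ and $x=x^{(k)}$, and regard $z=z(\mathcal C)$ as a linear function of the sample. A *corner* of $p$ is a cell that shares its row with another cell of $p$ and its column with another cell of $p$.

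**1.** Suppose that $p$ has a corner $(i,j)$. Deleting it leaves a warping path, so $p$ can be optimal only if $z_i=x_j$. Row $i$ contains a second sample element. Hence this equation holds only on a null set.

**2.** Suppose that $p$ has no corner, and let $q\ne p$ be a warping path. We show that the quadratic form
$$h(X)=C_q(z,x)-C_p(z,x)$$
is not identically zero.

A warping path contained in $p$ can skip only corners of $p$. So $q$ has a cell $(i,j)\notin p$. Choose $l\in p(i)$. No block $p(r)$ contains both $j$ and $l$, since otherwise $r\neq i$ and $(r,l)$ would be a corner.

Consider the coefficient of $\langle x_j,x_l\rangle$ in the cost $|z_r|^2-2\langle z_r,x_u\rangle+|x_u|^2$ of a cell $(r,u)$. Only the middle term can contribute. It contributes $-2/v_r(\mathcal C)$ if $u$ is one of $j,l$ and the other lies in $p(r)$, and it contributes zero otherwise. This never happens for a cell of $p$, and it does happen for the cell $(i,j)$ of $q$. So the coefficient in $h$ is negative, and $h$ vanishes only on a null set.

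**3.** Outside these finitely many null sets, a configuration $\mathcal C$ that is optimal at $z(\mathcal C)$ is the only such configuration. Then $F=F_{\mathcal C}$ near $z(\mathcal C)$, and (1) shows that this point is a strict local minimizer. ∎

### A.2 Convergence of SSG: Proof of Theorem 4.2

Since $\eta_t\le1/n$, rule (2) replaces each element by a convex combination of itself and sample elements. The iterates $z^t$ thus stay in a compact set $\mathcal K$, and $\|z^{t+1}-z^t\|\le G\eta_t$ for a constant $G$.

Let $\mathcal C_t$ be the optimal configuration at $z^t$ selected by the tie-breaking rule, and let $g_t=\nabla F_{\mathcal C_t}(z^t)$. The conditional mean of the step is $-\eta_tg_t/2$. We have $F\le F_{\mathcal C_t}$, with equality at $z^t$. The standard descent estimate for smooth functions (cf. [3]) therefore carries over. By (1),
$$\mathbb E\big[F(z^{t+1})\mid z^t\big]\le F(z^t)-\tfrac12\eta_t\|g_t\|^2+nG^2\eta_t^2 .$$
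Summing expectations shows that $\sum_t\eta_t\|g_t\|^2<\infty$ almost surely.

Let $Z$ be the finite, nonempty set of time series satisfying (C1) and (C2). Let $\varepsilon>0$ be such that distinct points of $Z$ are more than $4\varepsilon$ apart. Call a step *outer* if it starts at distance at least $\varepsilon$ from $Z$.

For each $\mathcal C$, consider the points of $\mathcal K$ that have distance at least $\varepsilon$ from $Z$ and at which $\mathcal C$ is optimal. They form a compact set on which $\nabla F_{\mathcal C}\ne0$. So $\|g_t\|$ is bounded away from zero on outer steps. It follows that the outer steps have finite total step size and finite total length. As $\sum\eta_t=\infty$, infinitely many steps are not outer.

Choose $t_0$ such that $z^{t_0}$ is within $\varepsilon$ of some $z^*\in Z$, all later steps are shorter than $\varepsilon$, and the later outer steps have total length less than $\varepsilon$. Each later excursion from the $\varepsilon$-ball around $z^*$ consists of one short step followed by outer steps. So all later iterates stay within $3\varepsilon$ of $z^*$. Letting $\varepsilon\to0$ proves convergence.

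The remaining claims follow from Theorem 3.1, because a configuration that is uniquely optimal at $z^*$ remains so nearby. ∎

### A.3 Progress of Safe Steps: Proof of Theorem 5.2(a)

The arguments in A.3 and A.4 allow empty blocks and use only the bounds $1\le v_i\le Nn$ on the valences. This will matter in Appendix B.

For $a\in\mathbb Z^{Nn}$ and $y\in\mathbb R^d$, define the *residual*
$$r_a(y)=a\cdot X-w(a)\,y.$$
It is linear in $a$, and for every $y$,
$$\big(w(a')a-w(a)a'\big)\cdot X=w(a')\,r_a(y)-w(a)\,r_{a'}(y). \tag{3}$$

A step *performs* the difference $\mathbf 1_J-\mathbf 1_I$ in row $i$ if some time series changes its block in row $i$ from $I$ to $J$. Along a sequence of safe steps, step $t$ leads from $\mathcal C_t$ to $\mathcal C_{t+1}$. We write $z^t=z(\mathcal C_t)$, $v_i^t=v_i(\mathcal C_t)$ and $\Delta_t=Q(\mathcal C_t)-Q(\mathcal C_{t+1})$.

**Lemma A.1.** *Every safe step satisfies*
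$$\Delta_t>\sum_i v_i^{t+1}\,|z_i^t-z_i^{t+1}|^2. \tag{4}$$
*If the step performs $a$ in row $i$, then*
$$|r_a(z_i^t)|^2\le Nn\,\Delta_t. \tag{5}$$

*Proof.* By (S1), $NF_{\mathcal C_{t+1}}(z^t)<Q(\mathcal C_t)$. Together with (1), this gives (4).

Let $a$ belong to time series $k$, and let $\mathcal C^k$ be the corresponding single replacement. The deviations from $z_i^t$ of the elements assigned to row $i$ sum to zero under $\mathcal C_t$. Hence
$$v_i(\mathcal C^k)\,\big(z_i(\mathcal C^k)-z_i^t\big)=r_a(z_i^t).$$
Apply (4) to the safe step from $\mathcal C_t$ to $\mathcal C^k$ and use (S2). This gives $\Delta_t\ge|r_a(z_i^t)|^2/v_i(\mathcal C^k)$, which implies (5). ∎

The next lemma is the combinatorial core of the analysis.

**Lemma A.2.** *Any $N+1$ consecutive safe steps perform two non-parallel differences in some row.*

*Proof.* Suppose not. Parallel differences are equal up to sign and belong to the same time series. So during these steps each row is changed by at most one time series, whose block in that row alternates between two values.

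Some time series $x=x^{(k)}$ is realigned twice. Consider two successive realignments of $x$: from $p$ to $p'$ in step $s$, and from $p'$ to $p''$ in step $t>s$. Write
$$C_{p''}(y,x)-C_{p'}(y,x)=\sum_i h_i(y_i),$$
where $h_i$ collects the terms of row $i$. We claim that $h_i(z_i^t)\ge h_i(z_i^s)$ for every $i$.

If $p''(i)=p'(i)$, then $h_i=0$. Otherwise no other time series changes row $i$, so $z_i^t=z_i^{s+1}$. Two cases remain.

- If $p(i)=p'(i)$, then $z_i^{s+1}=z_i^s$, and the claim holds with equality.
- If $p(i)\ne p'(i)$, then $p''(i)=p(i)$. Hence $h_i=f-f'$, where $f$ and $f'$ are the total costs of row $i$ under $\mathcal C_s$ and $\mathcal C_{s+1}$. The point $z_i^s$ minimizes $f$, and $z_i^{s+1}$ minimizes $f'$. Therefore $h_i(z_i^{s+1})\ge h_i(z_i^s)$.

Sum over the rows and use that $p'$ is optimal at $z^s$:
$$C_{p''}(z^t,x)-C_{p'}(z^t,x)\ \ge\ C_{p''}(z^s,x)-C_{p'}(z^s,x)\ \ge\ 0.$$
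This contradicts (S1) in step $t$. ∎

**Lemma A.3.** *Any $N+1$ consecutive safe steps decrease $Q$ by at least $\gamma_1^2/(9Nn^4)$.*

*Proof.* Let $\Delta$ be the total decrease. By Lemma A.2, there are non-parallel differences $a,a'$ performed in the same row $i$, in steps $t$ and $t'$ with $|t-t'|\le N$. By (4) and the Cauchy–Schwarz inequality, $|z_i^t-z_i^{t'}|\le\sqrt{N\Delta}$. With (5), this gives
$$|r_a(z_i^t)|\le\sqrt{Nn\Delta},\qquad |r_{a'}(z_i^t)|\le\sqrt{Nn\Delta}+n\sqrt{N\Delta}.$$
If $w(a)=0$, then $a$ is a relation and $a\cdot X=r_a(z_i^t)$. Otherwise $w(a')a-w(a)a'$ is nonzero, so it is a relation and (3) applies. In both cases $\gamma_1\le3n^2\sqrt{N\Delta}$. ∎

A warping path has fewer than $2n$ cells, so $0\le Q(\mathcal C)\le NF_{\mathcal C}(0)\le2NnR^2$. Lemma A.3 now gives
$$T(X)\le(N+1)\cdot\frac{18N^2n^5R^2}{\gamma_1^2}+N.$$
Since $N\ge2$ and $\gamma_1\le2R$, this proves Theorem 5.2(a). ∎

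### A.4 Tolerating One Small Relation: Proof of Theorem 5.2(b)

In this section, $A\lesssim B$ means $A\le(Nn)^{c}B$ for some absolute constant $c$. We write $O^*(B)$ for a quantity whose norm is $\lesssim B$.

Put $\varepsilon=\gamma_2/(Nn)^{c_0}$, where the absolute constant $c_0$ is chosen in part 2 below. The constants in parts 1 and 2 do not depend on $c_0$. A step is *slow* if $\Delta_t\le\varepsilon^2$.

**Lemma A.4.** *Every run of consecutive slow steps has length $\lesssim1+\varepsilon/\gamma_1$.*

The number of steps that are not slow is at most $2NnR^2/\varepsilon^2$. Since $\gamma_1\le\gamma_2\le2R$, the lemma gives $T(X)\lesssim(R^2/\gamma_2^2)(\gamma_2/\gamma_1)$, which is Theorem 5.2(b).

*Proof of Lemma A.4.* Let the run be $\mathcal C_0,\dots,\mathcal C_L$.

**1. The average stays in place.** We show that $|z_i^t-z_i^0|\lesssim\varepsilon$ for all $i$ and $t$, regardless of $L$.

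Fix a row $i$. A step is *resizing* if it performs in row $i$ some difference $a$ with $w(a)\ne0$. Choose one such $a$ and call $a\cdot X/w(a)$ the *pivot* of the step. By (5), the pivot is within $\sqrt{Nn}\,\varepsilon$ of $z_i^t$.

During a stretch without resizing steps, $v_i$ is constant. By (5), each change of a block alters the sum of its elements by at most $\sqrt{Nn}\,\varepsilon$. A time series has at most $n$ blocks of a given size. After deleting cycles from its sequence of blocks, we see that its block sum varies by at most $n\sqrt{Nn}\,\varepsilon$ over the stretch. So $z_i$ varies by $\lesssim\varepsilon$ over the stretch.

A resizing step moves $z_i$ by at most $\varepsilon$, by (4). Hence successive pivots are $\lesssim\varepsilon$ apart. There are at most $Nn^4$ possible pivots. Deleting cycles again shows that all pivots of the run are $\lesssim\varepsilon$ apart. The claim follows.

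**2. The valences almost determine the average.** Let $D_i$ be the set of differences $\mathbf 1_J-\mathbf 1_I$ such that one time series assigns both $I$ and $J$ to row $i$ during the run. Each $a\in D_i$ is a signed sum of at most $n^2$ differences performed in row $i$. By (5) and part 1, $|r_a(z_i^0)|\lesssim\varepsilon$.

By (3), every relation $\rho$ formed from members of $D_i$ satisfies $|\rho\cdot X|\lesssim\varepsilon$. Choose $c_0$ so large that this forces $|\rho\cdot X|<\gamma_2$. Then $\rho$ is parallel to $\rho_1$. The entries of a relation are integers of absolute value at most $2n$, so $|\rho\cdot X|\le2n\gamma_1$.

If some $a_0\in D_i$ has $w(a_0)\ne0$, put $\mu_i=a_0\cdot X/w(a_0)$. In this case,
$$w(a_0)\,r_a(\mu_i)=\big(w(a_0)a-w(a)a_0\big)\cdot X.$$
Otherwise put $\mu_i=z_i^0$, and note that every $a\in D_i$ is then a relation. In both cases,
$$|z_i^t-\mu_i|\lesssim\varepsilon,\qquad |r_a(\mu_i)|\lesssim\gamma_1\quad\text{for all }a\in D_i. \tag{6}$$

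Let $b_i=v_i^0(z_i^0-\mu_i)$. The vector $v_i^t(z_i^t-\mu_i)$ differs from $b_i$ by a sum of at most $N$ residuals $r_a(\mu_i)$ with $a\in D_i$. Therefore
$$z_i^t-\mu_i=b_i/v_i^t+O^*(\gamma_1),\qquad|b_i|\lesssim\varepsilon. \tag{7}$$

**3. Signatures.** A row is *simple* if at most one time series changes its block size in that row during the run, and that time series uses at most two sizes. All other rows are *complex*.

View $\rho_1$ as a function on the time axis of each sample time series, extended by zero at both ends. A time point is *special* if the value of $\rho_1$ there differs from its value at an adjacent point. Since $\rho_1$ is a combination of at most four block indicators, there are at most 16 special time points. The *signature* of a configuration lists, for each special time point, the interval of rows aligned to it. There are at most $n^{32}$ signatures.

We claim that two configurations of the run with the same signature have the same block sizes in every complex row $i$. Suppose that time series $k$ assigns blocks $I_1,I_2$ of different sizes $n_1,n_2$ to row $i$. It suffices to find a special time point that lies in exactly one of them. Put $a=\mathbf 1_{I_2}-\mathbf 1_{I_1}$.

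*Case 1: another time series also changes its block size in row $i$.* It provides some $a'\in D_i$ with $w(a')\ne0$. The relation $w(a')a-w(a)a'$ is parallel to $\rho_1$. On time series $k$ it is a nonzero multiple of $a$. So the first point in the support of $a$ is special.

*Case 2: time series $k$ also uses a block $I_3$ of a third size $n_3$.* Three distinct 0/1 vectors are not collinear. Hence $a$ and $\mathbf 1_{I_3}-\mathbf 1_{I_1}$ yield the relation
$$\rho=\alpha_1\mathbf 1_{I_1}+\alpha_2\mathbf 1_{I_2}+\alpha_3\mathbf 1_{I_3},\qquad(\alpha_1,\alpha_2,\alpha_3)=(n_2-n_3,\ n_3-n_1,\ n_1-n_2).$$
It is parallel to $\rho_1$. Its three coefficients are nonzero and sum to zero.

After reversing time and exchanging $I_1$ and $I_2$ if necessary, we may assume that $I_1$ starts at some $l_1$ and that $I_2$ is empty or starts later. The jump $\rho(l_1)-\rho(l_1-1)$ is one of $\alpha_1$, $\alpha_1+\alpha_3$ and $\alpha_1-\alpha_3$. If it is nonzero, then $l_1\in I_1\setminus I_2$ is special.

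If it is zero, then $\alpha_1=\alpha_3$ and $I_3$ ends at $l_1-1$. Then $n_2=(n_1+n_3)/2>0$, so $I_2$ starts at some $l_2>l_1$. The jump of $\rho$ at $l_2$ is $\alpha_2=-2\alpha_1$ or $\alpha_2-\alpha_1=-3\alpha_1$. Hence $l_2-1$ and $l_2$ are both special. The block $I_2$ starts at $l_2$ and $I_1$ does not, so the two blocks differ at one of these points. This proves the claim.

**4. Little energy is lost between equal signatures.** Cut the run at every step in which some time series is realigned for the first time in the run. This leaves at most $N+1$ pieces. Let $\mathcal C_s$ and $\mathcal C_t$, with $s<t$, lie in the same piece and have the same signature.

Consider a time series $x=x^{(k)}$ whose paths $p$ in $\mathcal C_s$ and $p'$ in $\mathcal C_t$ differ. By the choice of the pieces, $p$ was selected in some step $\tau<s$ of the run. So the function
$$h(y)=C_p(y,x)-C_{p'}(y,x)=\sum_i h_i(y_i)$$
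satisfies $h(z^\tau)\le0$. With $a=\mathbf 1_{p(i)}-\mathbf 1_{p'(i)}$, the term of row $i$ is
$$h_i(y_i)=w(a)\,|y_i-\mu_i|^2-2\langle y_i-\mu_i,\ r_a(\mu_i)\rangle+\text{const}.$$
By (6) and (7),
$$h_i(z_i^s)-h_i(z_i^\tau)=w(a)\,|b_i|^2\big((v_i^s)^{-2}-(v_i^\tau)^{-2}\big)+O^*(\varepsilon\gamma_1).$$

The first term on the right is at most zero. Indeed, if $w(a)\ne0$, then row $i$ is simple by part 3. It follows that $v_i^\tau\in\{v_i^s,v_i^t\}$ and $w(a)=v_i^s-v_i^t$, which gives the sign.

Summing over rows and time series gives $Q(\mathcal C_s)-NF_{\mathcal C_t}(z^s)\le O^*(\varepsilon\gamma_1)$. By (1),
$$Q(\mathcal C_s)-Q(\mathcal C_t)\le\sum_i v_i^t\,|z_i^s-z_i^t|^2+O^*(\varepsilon\gamma_1). \tag{8}$$

**5. Counting steps.** If $v_i^s=v_i^t$, then $|z_i^s-z_i^t|$ is both $\lesssim\gamma_1$ and $\lesssim\varepsilon$. Such a row contributes $O^*(\varepsilon\gamma_1)$ to (8).

If $v_i^s\ne v_i^t$, then row $i$ is simple. *Mark* one step $u\in[s,t)$ with $v_i^u=v_i^s$ and $v_i^{u+1}=v_i^t$. By (6) and (7),
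$$v_i^t\,|z_i^s-z_i^t|^2=v_i^{u+1}\,|z_i^u-z_i^{u+1}|^2+O^*(\varepsilon\gamma_1).$$

By (4), the total decrease in the marked steps is thus at least the sum in (8), up to $O^*(\varepsilon\gamma_1)$. Consequently, the unmarked steps in $[s,t)$ decrease $Q$ by $\lesssim\varepsilon\gamma_1$ in total.

Split $[s,t)$ into groups of $N+1$ consecutive steps. At most one step is marked per row. By Lemma A.3, each full group without a marked step decreases $Q$ by at least $\gamma_1^2/(9Nn^4)$. It follows that $t-s\lesssim1+\varepsilon/\gamma_1$.

So each signature occurs $\lesssim1+\varepsilon/\gamma_1$ times in each piece. The numbers of signatures and pieces are polynomial, which proves the lemma. ∎

### A.5 Smoothed Bounds: Proof of Theorem 5.3

For a relation $\rho$, let $Y_\rho$ be the first coordinate of $\rho\cdot X$. Since $\rho$ has a nonzero integer entry, conditioning on all other sample entries shows that $Y_\rho$ has density at most $\phi$. Two non-parallel relations $\rho,\rho'$ have a $2\times2$ minor of absolute value at least one. The same argument shows that $(Y_\rho,Y_{\rho'})$ has joint density at most $\phi^2$.

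**1. The high-probability bound.** Union bounds and Markov's inequality give
$$\Pr[\gamma_1\le\gamma]\le2\phi N^2n^8\gamma,\qquad\Pr[R>\ell\sqrt d\,]\le10Nnd\,e^{-\ell}. \tag{9}$$
In particular, $\gamma_1>0$ almost surely. Take $\gamma=\delta/(4\phi N^2n^8)$ and $\ell=\ln(20Nnd/\delta)$. Both probabilities are then at most $\delta/2$, and Theorem 5.2(a) yields the stated bound.

**2. The expectation.** No configuration repeats, so $T(X)\le9^{Nn}\le e^{3Nn}$. Let $R_0=\sqrt d\,\big(3Nn+\ln(10Nnd)\big)$. By (9), the event $R>R_0$ contributes at most 1 to $\mathbb E\,T(X)$.

Put $A=(Nn)^cR_0^2$, with the constant of Theorem 5.2(b) enlarged so that $c\ge5$. If $R\le R_0$, then $|Y_\rho|\le2n^2R_0\le\sqrt A$ for every relation. If also $T(X)\ge t\ge1$, then $\gamma_1\gamma_2\le A/t$. So for some non-parallel pair of relations, $(Y_\rho,Y_{\rho'})$ lies in
$$\big\{(y,y')\in[-\sqrt A,\sqrt A\,]^2:\ |yy'|\le A/t\big\}.$$
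This set has area $4A(1+\ln t)/t$. There are at most $N^4n^{16}$ pairs, so
$$\mathbb E\,T(X)\le1+4N^4n^{16}\phi^2A\sum_{1\le t\le e^{3Nn}}\frac{1+\ln t}{t}\le1+4N^4n^{16}\phi^2A\,(1+3Nn)^2 .$$
This is at most $\phi^2(Nnd)^{c'}$. The claim about the algorithms follows from Section 4 and Theorem 3.1. ∎

## Appendix B: Generalizations

### B.1 Clustering

The DTW $k$-means problem with $K\le N$ centroids asks to minimize
$$\sum_{k=1}^N\min_{1\le l\le K}\operatorname{dtw}^2\big(z^{(l)},x^{(k)}\big).$$
The incremental method stores a cluster and a warping path for each time series. Each centroid is the average determined by the stored paths of its cluster. A step selects one time series and computes a nearest centroid and an optimal path to it. If this is strictly cheaper than the stored choice, the choice is replaced and the affected centroids are recomputed. Empty clusters are discarded.

**Theorem B.1.** *For a $\phi$-smooth sample, the expected maximum number of steps of this method, over all initializations and update orders, is at most $\phi^2(Nnd)^{O(1)}$. Almost surely, the final centroids form a strict local minimizer of the objective with that number of centroids.*

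*Proof.* Fewer than $K$ steps discard a cluster, so it suffices to bound each segment between such steps. Within a segment, take the time points of all centroids as rows. There are at most $Nn$ of them. A time series assigns the empty block to the rows of all clusters other than its own.

Identity (1) and the bounds $1\le v_i\le Nn$ hold, and every step is safe. Section A.3 therefore applies unchanged. In A.4, a signature also records the cluster of each special time point, which gives at most $(Nn^2)^{16}$ signatures. In A.5, the logarithm of the number of configurations is at most $3Nn+N\ln K$, and we use this number in place of $3Nn$. All these changes cost only polynomial factors.

At termination, Theorem 3.1 applied to each subsample shows that the stored paths are almost surely the only optimal paths to their centroids. Its proof also covers subsamples of size one. A tie with a path to another centroid is a polynomial equation in the sample. This equation is nontrivial: translating all members of the other cluster far away makes one side arbitrarily large and leaves the other unchanged. Thus almost surely there are no ties, and the objective coincides locally with a strictly convex quadratic that is minimized by the final centroids. ∎

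### B.2 Variable Lengths and Constrained Paths

Sections A.3–A.5 use only three properties of warping paths: each row receives a block, each sample time point is aligned to an interval of rows, and the lengths of the paths and the logarithm of their number are $O(n)$. The bounds on $T(X)$ therefore remain valid when the sample time series and the mean have arbitrary lengths at most $n$, provided the sample has at least three elements. They also remain valid when the paths are restricted to any fixed nonempty family, such as a Sakoe–Chiba band.

### B.3 A Weaker Safeguard

Condition (S2) is used only to prove (5). For $0<\theta\le1$, it can be replaced by
$$Q(\mathcal C)-Q(\mathcal C')\ge\theta\,\big(Q(\mathcal C)-Q(\mathcal C^k)\big).$$
This divides the right-hand side of (5) by $\theta$ and changes all bounds by a factor polynomial in $1/\theta$. Algorithm 2 thus keeps its polynomial smoothed complexity if it follows DBA except when a single replacement gains more than $1/\theta$ times as much, for any inverse-polynomial $\theta$.
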